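# A Short Consistency Proof for Joint Entropy Estimation via Partitioned Sample-Spacing

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that the partitioned sample-spacing (PSS) entropy estimator of Ho, Park and Oh converges almost surely and in $L^1$, in every dimension. The proof bounds one log-likelihood ratio from above and from below, and does not pass through consistency of the density estimator. The density need not be continuous, bounded or positive, and the moment condition of order $1+\delta$ on $\log f$ is lowered to order one. We assume that the cell widths tend to zero. The original proof uses this property, although the original statement omits it, and we show by a counterexample that the statement is false without it.

## 1 Introduction

The differential entropy $H(f)=-\int f\log f$ underlies mutual information and total correlation. A common way to estimate it is to average $-\log\hat f$ over the sample from which the density estimate $\hat f$ was built. The terms of this average are dependent and unbounded, so consistency of $\hat f$ does not by itself give consistency of the entropy estimate.

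For several estimators, consistency is known without smoothness assumptions. Györfi and van der Meulen (1987) treated histogram-based estimators. Devroye and Györfi (2021) showed that, when $H(f)$ is finite, the nearest-neighbor estimator is $L^1$-consistent exactly when $\mathbb E\log(1+\|X\|)<\infty$, and is strongly consistent if the support is bounded. For density estimation on data-dependent partitions, Lugosi and Nobel (1996) gave general conditions, which include shrinking cells and a sublinear number of cells.

Spacing estimators go back to Vasicek (1976). Ho, Park and Oh (2025) extended them to $\mathbb R^d$ by cutting the bounding box of the sample into $\ell^d$ cells and multiplying univariate spacing estimates within each cell. Their main result (Theorem 11, or Theorem 8 for $d=2$) asserts almost sure and $L^1$ consistency when $\mathbb E|\log f(X)|^{1+\delta}<\infty$ and $\ell^d=o(n)$. Their argument treats pointwise convergence of the univariate, conditional and joint density estimators in turn, and then bounds moments to obtain uniform integrability. It is sketched for $d>2$, and we know of no other proof. It also relies on the cell widths tending to zero (their Appendices E and G), which does not follow from $\ell\to\infty$ when the support is unbounded.

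Here we make that hypothesis explicit and prove both conclusions directly. We compare PSS with a histogram. A counting argument bounds the log-likelihood ratio of this histogram from above, with slack that controls the spacing error. A convexity argument bounds it from below, with slack that controls the histogram error. Together the two bounds force both errors to vanish. No result of Ho, Park and Oh is used. We also show that their theorem, read without the hypothesis on the widths, is false.

The individual tools are classical. The passage from an expectation bound to an almost sure bound is the likelihood-ratio argument of Barron (1985) and Algoet and Cover (1988, Lemma 1). The counting is the method of types (Csiszár and Körner, 1981). Heavy-tailed reference measures for histograms appear in Barron, Györfi and van der Meulen (1992). Splitting a spacing into a distribution-free factor and a local average goes back to Vasicek, and Ho, Park and Oh also do so. We make this split under the reference measure rather than under $f$, so it requires no regularity of $f$.

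## 2 Preliminary

### 2.1 The Partitioned Sample-Spacing Estimator

Let $X_1,X_2,\dots$ be i.i.d. with density $f$ on $\mathbb R^d$, and let $\ell=\ell(n)$ be a deterministic sequence of positive integers. Ties have probability zero and are ignored. In each coordinate, divide the range of $X_1,\dots,X_n$ into $\ell$ equal intervals. This gives $K=\ell^d$ cells $P_k=\prod_{j=1}^d J_{kj}$. Let $n_k$ be the number of observations in $P_k$, and let $k(v)$ be the index of the cell containing $X_v$. The *mesh* $h_n$ is the largest side length of a cell.

Fix a cell with $N=n_k\ge2$ and a coordinate $j$. Let $y_1<\dots<y_N$ be the $j$th coordinates of its observations, with $y_i=y_1$ for $i<1$ and $y_i=y_N$ for $i>N$. Put $m=m_k=\lfloor\sqrt N+1/2\rfloor$ and
$$
\xi_0=y_1,\qquad \xi_a=\frac{y_{a-m}+\dots+y_{a+m-1}}{2m}\quad(1\le a\le N),\qquad \xi_{N+1}=y_N .
$$
An observation with $X_{vj}\in(\xi_a,\xi_{a+1}]$ is assigned the interval $I_{vj}=[y_{a-m},y_{a+m}]$. With $k=k(v)$, the estimators are
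$$
\hat f(X_v)=\frac{n_k}{n}\prod_{j=1}^d\frac{2m_k}{n_k|I_{vj}|},
\qquad
\hat H_{n,\ell}=-\frac1n\sum_{v\notin\mathcal O}\log\hat f(X_v).
$$
The omitted set $\mathcal O$ contains the observations that are alone in their cell. The half-open intervals leave $y_1$ without an index. One may give it the index $a=1$ or add the observation to $\mathcal O$, and we allow either convention. In both cases $|\mathcal O|\le dK$.

A *window for rank $r$* is a nondegenerate interval $[y_{a-m},y_{a+m}]$ with $0\le a\le N$ and $|a-r|\le m$. It contains $y_r$ and lies in $[y_{r-2m},y_{r+2m}]$. If $X_{vj}=y_r$, then $I_{vj}$ is a window for $r$, because $y_{a-m}\le\xi_a<y_r\le\xi_{a+1}\le y_{a+m}$.

**Remark.** The consistency proof uses only that each $I_{vj}$ is a window, that $|\mathcal O|\le dK$, and that $\sqrt N/2\le m\le\sqrt{2N}$. It therefore also covers Vasicek's choice $a=r$, and the choice $m=\lfloor\sqrt N\rfloor$ in Algorithm 1 of Ho, Park and Oh.

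### 2.2 Univariate Case

We need one estimate on spacings, and only for uniform samples. For $N\ge2$ distinct points of $[0,1]$, define
$$
V=\sum_{r=1}^N\ \max_{I\text{ a window for }r}\ \Bigl|\log\frac{N|I|}{2m}\Bigr| .
$$

**Lemma 1 (Uniform spacings).** *Let the $N$ points be independent and uniform on $[0,1]$, except that one of them may be fixed at an endpoint. There is an absolute constant $C$ such that, for $0<t\le1/16$,*
$$
\log\mathbb E\,e^{tV}\le 8t^2N+CN^{2/3}.
$$

The proof is in Appendix A. The bound holds for every $N\ge2$, so cells with few observations need no separate treatment.

## 3 Multivariate Extension

### 3.1 The Reference Histogram

In this subsection we assume
$$
\mathbb E|\log f(X_1)|<\infty,\qquad \ell^d=o(n),\qquad h_n\xrightarrow{a.s.}0. \tag{1}
$$
A random sequence is *negligible*, written $o_*(1)$, if it tends to zero both almost surely and in $L^1$. By the law of large numbers, an average of integrable i.i.d. variables equals its mean plus $o_*(1)$.

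The sample ranges are nondecreasing, so (1) forces $\ell\to\infty$. For large $n$ we also have $\|X_n-X_1\|_\infty/n\le h_n$. Thus $X_n/n\to0$ almost surely, and the second Borel–Cantelli lemma gives $\mathbb E\|X_1\|_\infty<\infty$.

Let $\mu$ be the Cauchy law, with density $g(x)=1/\{\pi(1+x^2)\}$, and let $\mu_d$ be its $d$-fold product. The density of $X_1$ with respect to $\mu_d$ and its histogram estimate at $X_v$ are
$$
\rho(x)=\frac{f(x)}{\prod_j g(x_j)},\qquad \hat\rho_v=\frac{n_{k(v)}}{n\,\mu_d(P_{k(v)})}.
$$
By the preceding paragraph, $\log\rho(X_1)$ is integrable. For $v\notin\mathcal O$ and $k=k(v)$, the definitions give
$$
\frac{\hat f(X_v)}{f(X_v)}
=\frac{\hat\rho_v}{\rho(X_v)}
\cdot\prod_{j=1}^d\frac{2m_k\,\mu(J_{kj})}{n_k\,\mu(I_{vj})}
\cdot\prod_{j=1}^d\frac{\mu(I_{vj})}{|I_{vj}|\,g(X_{vj})}. \tag{2}
$$

The third factor only measures how $g$ varies over short intervals. To handle the second, map $J_{kj}$ onto $[0,1]$ by the distribution function of $\mu(\,\cdot\mid J_{kj})$. Let $V_{kj}$ be the statistic $V$ for the images of the $j$th coordinates of the observations in $P_k$, with $V_{kj}=0$ if $n_k\le1$. Define
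$$
\Lambda_n=\frac1n\sum_{v=1}^n\log\frac{\hat\rho_v}{\rho(X_v)},\qquad
A_n=\frac1n\sum_{v=1}^n\Bigl|\log\frac{\hat\rho_v}{\rho(X_v)}\Bigr|,\qquad
S_n=\frac1n\sum_{k,j}V_{kj}.
$$
Here $A_n$ is the histogram error and $S_n$ bounds the spacing error. Both are controlled through the log-likelihood ratio $\Lambda_n$.

**Lemma 2 (Upper bound).** *Under (1), for each fixed $0<t\le1/16$,*
$$
\Lambda_n+tS_n\le 8dt^2+o_*(1).
$$

The proof is in Appendix B.

**Lemma 3 (Lower bound).** *Under (1), for each fixed $0<t\le1/16$,*
$$
-\Lambda_n+tA_n\le 3t^2+o_*(1).
$$

The proof is in Appendix C.

### 3.2 The Joint Entropy Estimator

When the two bounds are added, $\Lambda_n$ cancels. Together with (2), this yields the main result.

**Theorem 4 (Consistency of $\hat H_{n,\ell}$).** *Let $f$ be any density on $\mathbb R^d$ with $\mathbb E|\log f(X_1)|<\infty$. If $\ell(n)^d=o(n)$ and $h_n\to0$ almost surely, then*
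$$
\hat H_{n,\ell}\xrightarrow{a.s.}H(f)\qquad\text{and}\qquad \hat H_{n,\ell}\xrightarrow{L^1}H(f).
$$

The proof is in Appendix D.

### 3.3 The Mesh Condition

For bounded support, $h_n\to0$ is equivalent to $\ell\to\infty$, a standing assumption of Ho, Park and Oh. In general it says that $\ell$ grows faster than the sample range. It holds for Gaussian marginals if $\ell/\sqrt{\log n}\to\infty$, and for Gamma marginals if $\ell/\log n\to\infty$. It also holds if $\mathbb E\|X_1\|^p<\infty$ and $\ell\ge n^{1/p}$ for some $p>d$.

The condition cannot be dropped, even when $f$ is regular and every cell is well populated.

**Proposition 5 (Failure without the mesh condition).** *There are a bounded, positive, Lipschitz density $f$ on $\mathbb R^2$, with $\mathbb E|\log f(X_1)|^p<\infty$ for all $p>0$, and a sequence $\ell(n)\to\infty$ with $\ell(n)^2=o(n)$, such that $\min_k n_k\to\infty$ almost surely but $\hat H_{n,\ell}$ does not converge to $H(f)$ in probability.*

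The proof is in Appendix E and is independent of the other results.

## 4 Discussion

Consistency of PSS follows from one estimate on uniform spacings and two bounds on a likelihood ratio. The condition $\ell^d=o(n)$ keeps the number of possible histograms subexponential, which gives the upper bound. The condition $h_n\to0$ lets the histogram compete with any fixed continuous approximation of $\log\rho$, which gives the lower bound. The dependence among the summands and the randomness of the grid are handled in a single integral.

The argument gives no rate of convergence and does not address pointwise convergence of $\hat f$. Proposition 5 shows that some condition must link $\ell$ to the tails of $f$. We do not claim that $h_n\to0$ is necessary for each individual density.

## Appendix A. Proof of Lemma 1

We compare uniform spacings with exponential variables (see Pyke, 1965), and then split a locally dependent sum into sums of independent terms, as in Hoeffding (1963).

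**Reduction to exponential variables.** The statistic $V$ is a function of the scaled gaps $Z_i=N(y_{i+1}-y_i)$, $1\le i<N$. The unscaled gaps $s_i$ have density $N!\,(1-\sum s_i)$ on the simplex $\sum s_i\le1$, or $(N-1)!$ if one point is fixed at an endpoint. So the density of $(Z_i)$ is supported on $\sum z_i\le N$, where it is at most
$$
N!/N^{N-1}\le eN^{3/2}e^{-N}\le eN^{3/2}e^{-\sum z_i}.
$$
At the cost of a factor $eN^{3/2}$, we may therefore take the $Z_i$ to be independent standard exponentials.

A window $I$ spans $\nu$ consecutive gaps, where $m/2\le\max(1,m-1)\le\nu\le2m$. If $\bar Z_I$ is the mean of the corresponding $Z_i$, then $N|I|/(2m)=\bar Z_I\,\nu/(2m)$. For $2m<r\le N-2m$, every window for $r$ has $\nu=2m$. Hence
$$
V\le4m\log4+\sum_{r=1}^NW_r,\qquad W_r=\max_{I\text{ a window for }r}|\log\bar Z_I| .
$$

**One rank.** The digamma function satisfies $|\psi(x)-\log x|\le1/x$ for $x>0$. For $|s|\le\nu/2$, it follows that
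$$
\log\mathbb E\bar Z_I^{\,s}=\log\frac{\Gamma(\nu+s)}{\Gamma(\nu)\nu^s}
=\int_0^s\{\psi(\nu+u)-\log\nu\}\,du
\le\int_0^{|s|}\frac{2+2u}{\nu}\,du\le1+\frac{s^2}\nu .
$$
Take $s=\pm4mt$, which is allowed since $t\le1/16$. Summing over both signs and the at most $3m$ windows for $r$ gives
$$
\mathbb E e^{4mtW_r}\le18m\,e^{32mt^2}.
$$

**All ranks.** The variable $W_r$ depends only on the $Z_i$ with $r-2m\le i<r+2m$. The $W_r$ in one residue class modulo $4m$ are therefore independent. Hölder's inequality over the $4m$ classes gives
$$
\mathbb E e^{t\sum_rW_r}\le\prod_{r=1}^N\bigl(\mathbb E e^{4mtW_r}\bigr)^{1/(4m)}\le(18m)^{N/(4m)}e^{8t^2N}.
$$
The factors $eN^{3/2}$, $4^{4mt}$ and $(18m)^{N/(4m)}$ all have logarithm $O(\sqrt N\log N)$, which is $O(N^{2/3})$. ∎

## Appendix B. Proof of Lemma 2

Let $Q$ be the law under which all coordinates $X_{vj}$ are independent with law $\mu$. Every function $Y\ge0$ of $X_1,\dots,X_n$ satisfies
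$$
\mathbb E\Bigl[Y\Big/\prod_{v\le n}\rho(X_v)\Bigr]\le\mathbb E_QY. \tag{3}
$$
Take $n$ so large that $\ell\ge2$. Let $w_n$ be the product of the $\mu$-masses of the $2d$ outermost grid intervals, two on each axis, and put
$$
Y_n=w_n\,e^{tnS_n}\prod_{v=1}^n\hat\rho_v .
$$

**The expectation under $Q$.** Specify which observations attain the minimum and maximum in each coordinate. There are at most $n^{2d}$ choices. Fix these $2d$ extreme values, which determine the grid, and fix a compatible labeling $v\mapsto k(v)$.

Each remaining coordinate $X_{vj}$ now ranges freely over $J_{k(v)j}$. This product set has Cauchy measure $w_n^{-1}\prod_v\mu_d(P_{k(v)})$. Conditionally on it, the $V_{kj}$ are independent. Lemma 1 applies to each of them with $n_k\ge2$, because $J_{kj}$ contains at most one fixed value, at an endpoint. Since $\sum_kn_k^{2/3}\le K^{1/3}n^{2/3}$, the integral of $Y_n$ over the product set is at most
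$$
\prod_k\Bigl(\frac{n_k}n\Bigr)^{n_k}\exp\bigl(8dt^2n+CdK^{1/3}n^{2/3}\bigr).
$$
The sum of $\prod_k(n_k/n)^{n_k}$ over all labelings with given counts is a multinomial probability, so it is at most one. The number of count vectors is at most $\binom{n+K}{K}\le\{e(1+n/K)\}^K$, which is $e^{o(n)}$ since $K=o(n)$. Integrating the extreme values against the probability measure $\mu^{\otimes 2d}$ and summing over the choices of indices, we obtain
$$
\log\mathbb E_QY_n\le8dt^2n+o(n).
$$

**Change of measure.** Put
$$
T_n=n(\Lambda_n+tS_n)+\log w_n-\log\mathbb E_QY_n .
$$
By (3), $\mathbb Ee^{T_n}\le1$, so $\mathbb P(T_n>s)\le e^{-s}$. Hence $\mathbb ET_n^+\le1$, and $T_n^+/n\to0$ almost surely by the Borel–Cantelli lemma. Therefore
$$
\Lambda_n+tS_n\le8dt^2-n^{-1}\log w_n+o_*(1).
$$

**The weight $w_n$.** Let $M_n=\sum_{v\le n}\|X_v\|_\infty$. A grid interval on axis $j$ has length at least $|X_{1j}-X_{2j}|/\ell$, and $g\ge\pi^{-1}(1+M_n)^{-2}$ on it. Thus
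$$
0\le-\log w_n\le2d\log(\pi\ell)+4d\Bigl(\log n+\frac{M_n}n\Bigr)+2\sum_j\log^+\frac1{|X_{1j}-X_{2j}|}.
$$
After division by $n$, the first two terms are negligible. The last term does not depend on $n$, so it suffices to show that it is integrable. The variable $Y=|X_{1j}-X_{2j}|^{-1/2}$ has finite mean under $Q$, because the difference has a bounded density under $Q$. With $R=\rho(X_1)\rho(X_2)$ we have $\log^+Y\le Y/R+|\log R|$, and the right side is integrable by (3) and the integrability of $\log\rho(X_1)$. ∎

## Appendix C. Proof of Lemma 3

The argument is an empirical version of the classical fact that a small divergence forces a small mean absolute log-likelihood ratio (Pinsker, 1964).

**Approximation.** There is a bounded, uniformly continuous $\varphi$ with
$$
\int e^\varphi\,d\mu_d=1,\qquad\mathbb E|\varphi(X_1)-\log\rho(X_1)|\le t^2 .
$$
To construct it, truncate $\log\rho$ at $\pm L$ to obtain $\varphi_L$. Then $e^{\varphi_L}\le1+\rho$ and $|\varphi_L|\le|\log\rho|$. By dominated convergence, $\int e^{\varphi_L}d\mu_d\to1$ and $\mathbb E|\varphi_L(X_1)-\log\rho(X_1)|\to0$ as $L\to\infty$. Mollifications of $\varphi_L$ converge to it boundedly and almost everywhere, so mollifying changes both quantities arbitrarily little. Finally, subtract the normalizing constant, which is as close to zero as we wish.

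**Convexity.** Put $u_v=\inf_{P_{k(v)}}\varphi-\log\hat\rho_v$. Then
$$
\frac1n\sum_ve^{u_v}=\sum_{k:\,n_k>0}\mu_d(P_k)\inf_{P_k}e^\varphi\le1 .
$$
For $s>0$ and real $u$, we have $su\le e^u+s\log s-s\le e^u-1+(s-1)^2$. Taking $s=1\pm t$ shows that $F(u)=u+t|u|$ satisfies $F(u)\le e^u-1+t^2$. Hence $n^{-1}\sum_vF(u_v)\le t^2$.

Let $\omega$ be the modulus of continuity of $\varphi$ in the maximum norm. Since $F$ is $2$-Lipschitz,
$$
-\Lambda_n+tA_n=\frac1n\sum_vF\Bigl(\log\frac{\rho(X_v)}{\hat\rho_v}\Bigr)
\le t^2+\frac2n\sum_v|\varphi(X_v)-\log\rho(X_v)|+2\omega(h_n).
$$
The middle term is at most $2t^2+o_*(1)$ by the law of large numbers. The last term is bounded and tends to zero almost surely, so it is negligible. ∎

## Appendix D. Proof of Theorem 4

Adding Lemmas 2 and 3 and dividing by $t$ gives
$$
0\le A_n+S_n\le(8d+3)t+o_*(1).
$$
Letting $t\to0$ along a sequence shows that $A_n+S_n$ is negligible.

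In the third factor of (2), $\mu(I_{vj})/|I_{vj}|=g(z)$ for some $z\in I_{vj}$. The Cauchy density satisfies $|\log g(z)-\log g(x)|\le2\log(1+|z-x|)\le2\sqrt{|z-x|}$. Taking logarithms in (2) therefore gives
$$
\Bigl|\hat H_{n,\ell}+\frac1n\sum_{v=1}^n\log f(X_v)\Bigr|\le A_n+S_n+2B_n+D_n,
$$
where
$$
B_n=\frac1n\sum_{v\notin\mathcal O}\sum_j\sqrt{|I_{vj}|},\qquad D_n=\frac1n\sum_{v\in\mathcal O}|\log f(X_v)| .
$$
Since $-n^{-1}\sum_v\log f(X_v)=H(f)+o_*(1)$, it remains to show that $B_n$ and $D_n$ are negligible.

**The term $B_n$.** We have $B_n\le d\sqrt{h_n}\to0$ almost surely. A window for $r$ has length at most $|y_{r-2m}|+|y_{r+2m}|$. The contribution of one cell and one coordinate to $nB_n$ is thus at most
$$
2\sum_{r=1}^N\sqrt{|y_r|}+4m\max_r\sqrt{|y_r|}\le5\sum_{r=1}^N(1+|y_r|),
$$
using $2ab\le a^2+b^2$ and $m^2\le2N$. So $B_n\le5n^{-1}\sum_{v,j}(1+|X_{vj}|)$. This bound converges in $L^1$, so $(B_n)$ is uniformly integrable, and hence negligible.

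**The term $D_n$.** For every $L>0$,
$$
D_n\le\frac{dKL}n+\frac1n\sum_v\bigl(|\log f(X_v)|-L\bigr)^+=\mathbb E\bigl(|\log f(X_1)|-L\bigr)^++o_*(1).
$$
Letting $L\to\infty$ completes the proof. ∎

## Appendix E. Proof of Proposition 5

The idea is that PSS cannot detect dependence inside a single cell. Let $D=[-1,1]^2$ and, with $c$ a normalizing constant, define
$$
f_0(x)=c\,e^{-\max(1,\|x\|_\infty)},\qquad
f_1(x)=f_0(x)\Bigl\{1+\tfrac12\sin(\pi x_1)\sin(\pi x_2)\mathbf 1_D(x)\Bigr\}.
$$
Both densities have the regularity and moments required in the proposition. They agree outside $D$, and conditionally on $D$ both have uniform marginals. Since $f_0$ is constant on $D$ and $f_1$ is not, strict concavity gives $H(f_1)<H(f_0)$. We show that the estimator fails for at least one of them.

**Choice of $\ell(n)$.** Sample from $f_0$. Let $G_{n,\ell}$ be the event that

- every cell contains at least $\ell$ observations,
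- $[-2,2]^2$ lies in a single cell, and
- some observation lies in $[-2,-1)^2$.

Fix an odd $\ell\ge3$. Each marginal tail at $s$ is $e^{-s(1+o(1))}$, so the coordinatewise maxima and minima, divided by $\log n$, tend to $1$ and $-1$ almost surely. The grid divided by $\log n$ therefore tends to the regular $\ell\times\ell$ grid on $[-1,1]^2$. In particular, the central cell eventually contains $[-2,2]^2$.

Likewise, each cell eventually contains the unit square centered at $z\log n$, where $z$ is the center of its limit cell. As $\|z\|_\infty\le1-1/\ell$, the expected number of observations in this square is at least $ce^{-1}n^{1/\ell}$. By the Chernoff bound and the Borel–Cantelli lemma, the square eventually contains at least $\ell$ observations. The third requirement also holds eventually, since $f_0>0$. Thus, almost surely, $G_{n,\ell}$ holds for all large $n$.

For $\ell=3,5,\dots$, choose strictly increasing integers $N_\ell\ge\ell^3$ such that
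$$
\mathbb P(G_{n,\ell}\text{ holds for all }n\ge N_\ell)\ge1-2^{-\ell}.
$$
Set $\ell(n)=\ell$ for $N_\ell\le n<N_{\ell+2}$. Then $\ell(n)\to\infty$ and $\ell(n)^2\le n^{2/3}$. By the Borel–Cantelli lemma, $G_{n,\ell(n)}$ holds for all large $n$ almost surely.

**Coupling.** Write the observations that fall in $D$ as $(U_v^0,W_v^0)$. For each of them, draw an independent pair $(U_v^1,W_v^1)$ from $f_1$ conditioned on $D$. For $a,b\in\{0,1\}$, let $\hat H^{ab}$ be the estimator computed after replacing these observations by $(U_v^a,W_v^b)$. The samples with $ab=00,01,10$ are each i.i.d. from $f_0$, and the sample with $ab=11$ is i.i.d. from $f_1$.

On $G_{n,\ell(n)}$, no point of $D$ attains an extreme of the sample or a coordinatewise minimum of its cell. The four samples therefore have the same grid, the same cell counts and the same omitted set. In particular, $\min_kn_k\to\infty$ almost surely under both densities. With these held fixed, the estimator is a function of the first coordinates plus a function of the second coordinates. Hence, almost surely for all large $n$,
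$$
\hat H^{11}=\hat H^{10}+\hat H^{01}-\hat H^{00}.
$$
If the estimator converges in probability to $H(f_0)$ under $f_0$, this identity shows that it converges in probability to $H(f_0)\ne H(f_1)$ under $f_1$. ∎

## References

P. H. Algoet and T. M. Cover. A sandwich proof of the Shannon–McMillan–Breiman theorem. *Annals of Probability*, 16:899–909, 1988.

A. R. Barron. The strong ergodic theorem for densities: generalized Shannon–McMillan–Breiman theorem. *Annals of Probability*, 13:1292–1303, 1985.

A. R. Barron, L. Györfi and E. C. van der Meulen. Distribution estimation consistent in total variation and in two types of information divergence. *IEEE Transactions on Information Theory*, 38:1437–1454, 1992.

I. Csiszár and J. Körner. *Information Theory: Coding Theorems for Discrete Memoryless Systems*. Academic Press, 1981.

L. Devroye and L. Györfi. On the consistency of the Kozachenko–Leonenko entropy estimate. arXiv:2102.12952, 2021.

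L. Györfi and E. C. van der Meulen. Density-free convergence properties of various estimators of entropy. *Computational Statistics and Data Analysis*, 5:425–436, 1987.

J. Ho, S. Park and S. Oh. Nonparametric estimation of joint entropy via partitioned sample-spacing. arXiv:2511.13602, 2025.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

G. Lugosi and A. Nobel. Consistency of data-driven histogram methods for density estimation and classification. *Annals of Statistics*, 24:687–706, 1996.

M. S. Pinsker. *Information and Information Stability of Random Variables and Processes*. Holden-Day, 1964.

R. Pyke. Spacings. *Journal of the Royal Statistical Society, Series B*, 27:395–449, 1965.

O. Vasicek. A test for normality based on sample entropy. *Journal of the Royal Statistical Society, Series B*, 38:54–59, 1976.
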